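\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\Sol{\mathrm{Sol}}
\def\dist{\mathrm{dist}}

\begin{document}

\title{On hidden convexity and the stability of solutions in\\ robustly quasiconvex vector optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A function is robustly quasiconvex if it remains quasiconvex under all small linear perturbations. We prove that every Lipschitz robustly quasiconvex function on a convex set of dimension at least two that is semi-algebraic, or definable in an o-minimal structure, becomes convex after an increasing bi-Lipschitz change of its values. Neither smoothness nor compactness is needed. A vector optimization problem with such objectives is therefore a convex problem measured in other units, and weighted sums in these units give all its weak Pareto solutions. None of the three assumptions (robustness, Lipschitz continuity, definability) can be dropped. In particular, we construct a Lipschitz robustly quasiconvex function, with a gradient that is H\"older of every order below one, which is convexifiable on no open set. Finally, for continuous robustly quasiconvex objectives on a closed convex set, we show that a weak Pareto solution which no weighted sum in the original units supports, even locally, is stable under linear perturbation.
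\end{abstract}

\noindent\textbf{Mathematics Subject Classification} 90C29 $\cdot$ 26B25 $\cdot$ 90C31 $\cdot$ 90C26 $\cdot$ 03C64

\section{Introduction}

Much of the theory of vector optimization rests on convexity, and a long line of work asks how far this assumption can be weakened. We consider the problem
\begin{equation}\label{VP}
\mathrm{Min}_{\R^m_+}\,\{f(x):=(f_1(x),\ldots,f_m(x))\;:\;x\in X\},\tag{VP}
\end{equation}
where $X\subset\R^n$ is convex, together with its linear perturbations.
\medskip

Quasiconvexity is the usual substitute for convexity, but an arbitrarily small linear perturbation can destroy it. Requiring quasiconvexity under \emph{all} linear perturbations leads back to convexity; see \cite{KL}. Phu and An \cite{PA} introduced the intermediate class of functions that stay quasiconvex under all \emph{small} linear perturbations. These are now called robustly quasiconvex. Barron, Goebel and Jensen \cite{BGJ} gave first- and second-order conditions for this property and took up the convexification of such functions. Subdifferential characterizations were obtained in \cite{BKT}. Nghi, Kien and Tuyen \cite{NKT} brought the class into vector optimization. Under a condition on asymptotic directions, they proved existence and upper semicontinuity of weak Pareto solutions, and lower semicontinuity when the solution is unique.
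\medskip

Their work raises a basic question. The Pareto solutions of \eqref{VP} do not change when each $f_i$ is replaced by $\varphi_i\circ f_i$ with $\varphi_i$ strictly increasing. \emph{Is a robustly quasiconvex problem anything more than a convex problem measured in other units?} This is the convexifiability problem of de Finetti \cite{dF} and Fenchel \cite{Fen}, posed for the stable class. For general quasiconvex functions the answer is classical: even $x_1/x_2$ is not convexifiable on $[1,2]^2$; see \cite{Reny}. Necessary and sufficient conditions in terms of level sets or second derivatives are given in \cite{Fen,Kan,ADSZ}, and a convexification of smooth Pareto fronts in \cite{Li}. For robustly quasiconvex functions with a Lipschitz gradient, these ideas give a positive answer at once (Remark \ref{rem:C11}). To our knowledge, the question has not been answered without such a second-order bound.
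\medskip

The difficulty is that robust quasiconvexity does not bound the negative curvature of a function, even a semi-algebraic one of class $C^1$. One function $\varphi$ must compensate for the worst curvature on each entire level set. We show that this worst curvature is controlled by the \emph{speed of the gradient} along any curve that crosses the level sets. In an o-minimal structure bounded curves have finite length, and this is enough. Our contributions are as follows.
\medskip

$\bullet$ Every definable Lipschitz robustly quasiconvex function $f$ on a convex set of dimension at least two is convexifiable: $\varphi\circ f$ is convex for some increasing bi-Lipschitz $C^1$ function $\varphi$. If $f$ is semi-algebraic, $\varphi$ can be chosen semi-algebraic (Theorem \ref{thm:main}).
\medskip

$\bullet$ Without definability, the Lipschitz gradient is the exact threshold. For every weaker modulus of continuity of the gradient, there is a Lipschitz robustly quasiconvex function on $\R^n$, $n\ge2$, that is nowhere convexifiable (Theorem \ref{thm:counter}). There is also a continuous, non-Lipschitz semi-algebraic counterexample.
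\medskip

$\bullet$ Under the assumptions of the first item, \eqref{VP} and all its small linear perturbations are convex problems in other units, with uniformly bounded distortion (Theorem \ref{thm:vector}). Weighted sums in these units are exact on every convex subset of $X$. This fails without definability, already for two objectives.
\medskip

$\bullet$ Where a change of units is really needed, solutions are automatically stable. For continuous robustly quasiconvex objectives on a closed convex set, we bound the displacement of a weak Pareto solution in terms of its weighted-sum gap, whenever this gap is positive (Theorem \ref{thm:stab}). No asymptotic condition and no uniqueness are assumed.
\medskip

Section \ref{s2} collects the tools. Section \ref{s3} proves the convexification theorem, and Section \ref{s4} shows that its assumptions are needed. Section \ref{s5} treats vector problems. Conclusions are drawn in the last section.

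\section{Preliminaries}\label{s2}

The space $\R^n$ carries the Euclidean inner product and norm. Inequalities between vectors of $\R^m$ are understood componentwise. We write $\mathbf 1:=(1,\ldots,1)$ and $\Lambda:=\{\lambda\in\R^m_+:\sum_i\lambda_i=1\}$.

\begin{definition}[see \cite{PA,BGJ,NKT}]
Let $X\subset\R^n$ be convex and $\alpha>0$. A function $f\colon X\to\R$ is \emph{$\alpha$-robustly quasiconvex} if $f-\langle u,\cdot\rangle$ is quasiconvex on $X$ whenever $\|u\|<\alpha$. A mapping $f\colon X\to\R^m$ is \emph{$\R^m_+$-$\alpha$-robustly quasiconvex} if each of its components is $\alpha$-robustly quasiconvex.
\end{definition}

\begin{definition}
A function $f\colon X\to\R$ is \emph{convexifiable} on a convex set $U\subset X$ if $\varphi\circ f$ is convex on $U$ for some strictly increasing $\varphi\colon f(U)\to\R$.
\end{definition}

Robust quasiconvexity means convexity along chords of small slope. This observation goes back to \cite{PA}; we prove the form that we use.

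\begin{lemma}\label{lem:chord}
Let $X$ be convex and $f\colon X\to\R$.
\begin{enumerate}[$(a)$]
\item Suppose that $f$ is $\alpha$-robustly quasiconvex. If $f(x)\le r$, $f(x')\le r'$ and $|r-r'|\le\alpha\|x-x'\|$, then
\begin{equation}\label{eq:chord}
f((1-\theta)x+\theta x')\le(1-\theta)r+\theta r'\quad\forall\theta\in[0,1].
\end{equation}
\item Conversely, suppose that $f$ is continuous and that \eqref{eq:chord} holds with $r=f(x)$, $r'=f(x')$ whenever $|f(x)-f(x')|\le\alpha\|x-x'\|$. Then $f$ is $\alpha$-robustly quasiconvex.
\end{enumerate}
\end{lemma}

\begin{proof}
$(a)$: We may assume that $x\ne x'$. Put $u:=(r'-r)(x'-x)/\|x'-x\|^2$. Then $\|u\|\le\alpha$, so $f-\langle u,\cdot\rangle$ is quasiconvex (by a passage to the limit if $\|u\|=\alpha$). This function is at most $r-\langle u,x\rangle$ at both $x$ and $x'$, hence on $[x,x']$. This is \eqref{eq:chord}.

$(b)$: Let $\|u\|<\alpha$ and $k:=f-\langle u,\cdot\rangle$. Suppose that $k(z)>\max\{k(x),k(x')\}$ for some $z\in(x,x')$. By continuity there are $a\in(x,z)$ and $b\in(z,x')$ with $k(a)=k(b)<k(z)$. Then $|f(a)-f(b)|\le\alpha\|a-b\|$, and \eqref{eq:chord} on $[a,b]$ gives $k(z)\le k(a)$, a contradiction.
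\end{proof}

We fix an o-minimal structure on the real field and call its sets and functions \emph{definable}. The semi-algebraic sets form one such structure. There is another that contains the exponential function and all restrictions of real-analytic functions to compact boxes. We use the following facts; see \cite{vdD,vdDM}.
\begin{enumerate}[(D1)]
\item Objects given by first-order formulas in definable data, such as derivatives and suprema, are definable. A definable subset of $\R$ is a finite union of points and intervals.
\item A definable set-valued mapping with nonempty values has a definable selection.
\item Let $D\subset\R^k\times\R$ and $w\colon D\to\R^l$ be definable. There is $N_0$ such that, for every $p\in\R^k$, the domain of $w(p,\cdot)$ is the union of finitely many points and at most $N_0$ open intervals, on each of which $w(p,\cdot)$ is $C^1$ and has monotone coordinates.
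\item A definable function on an open set is $C^2$ near every point outside a set of Lebesgue measure zero.
\end{enumerate}
A family $(f_p)$ is definable if $(p,x)\mapsto f_p(x)$ is definable.

\section{The convexification of definable robustly quasiconvex functions}\label{s3}

\begin{theorem}[Hidden convexity]\label{thm:main}
Let $X\subset\R^n$ be a definable convex set of dimension at least two. Let $f\colon X\to\R$ be continuous, definable, $\alpha$-robustly quasiconvex, and Lipschitz on each of its sublevel sets. Then there is a convex $C^1$ function $\varphi\colon\R\to\R$ with $\varphi'\ge1$ such that $\varphi\circ f$ is convex on $X$.

If $f$ is $L$-Lipschitz on $X$, the following statements also hold:
\begin{enumerate}[$(a)$]
\item One can choose $\varphi$ with $1\le\varphi'\le\exp(NL/\alpha)$, where the constant $N$ can be taken the same for all members of a definable family of such functions on $X$.
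\item If $f$ is semi-algebraic, one can choose $\varphi$ semi-algebraic, with $\varphi'\ge1$ bounded.
\end{enumerate}
\end{theorem}

\begin{proof}
Working in the affine hull of $X$, we may assume that $\Omega:=\operatorname{int}X$ is nonempty and $n\ge2$. Note that $f$ is locally Lipschitz. By (D3), the directional derivative $f'(x;e):=\lim_{s\downarrow0}(f(x+se)-f(x))/s$ exists for all $x\in\Omega$ and $e\in\R^n$.

\medskip
\textbf{Claim 1.} \emph{There are no concave kinks: $f'(x;e)+f'(x;-e)\ge0$ for all $x\in\Omega$ and $e\in\R^n$.}
\medskip

The function $F:=f'(x;\cdot)$ is Lipschitz and positively homogeneous. It is $\alpha$-robustly quasiconvex on $\R^n$, being the pointwise limit of the difference quotients, which are $\alpha$-robustly quasiconvex on convex sets exhausting $\R^n$.

Suppose that $F(e)+F(-e)<0$, with $F(e)<0$, say. Since $F(0)=0$, quasiconvexity gives $F(-e)\ge0$. The unit sphere is connected because $n\ge2$, so $F(d)=0$ for some unit vector $d$. Fix $s>0$. For large $R$, Lemma \ref{lem:chord}$(a)$ applies to the points $e$ and $Rd$ with the levels $F(e)$ and $0$. Taking $\theta=s/R$, we get
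$$F\big((1-s/R)e+sd\big)\le(1-s/R)F(e).$$
Letting $R\to\infty$ yields $F(e+sd)\le F(e)$. For large $s$, the same lemma applies to the points $e+sd$ and $-e$ with the levels $F(e)$ and $F(-e)$. Hence
$$0=F(sd/2)\le\tfrac12\big(F(e)+F(-e)\big)<0,$$
a contradiction.

\medskip
Let $\Omega_2$ be the set of points of $\Omega$ near which $f$ is $C^2$. It is open and definable, and $\Omega\setminus\Omega_2$ has measure zero by (D4). For $x\in\Omega_2$, write $q:=\nabla f(x)$ and $A:=\nabla^2f(x)$, and put
$$\kappa(x):=\sup\Big(\{0\}\cup\{-\langle Av,v\rangle\;:\;\langle q,v\rangle=1\}\Big).$$

\textbf{Claim 2.} \emph{The number $\kappa(x)$ is finite, and}
\begin{align}
&\langle Av,v\rangle+\kappa(x)\langle q,v\rangle^2\ge0&&\forall v\in\R^n,\label{eq:psd}\\
&\kappa(x)\le\alpha^{-1}\|Aw\|&&\forall w\in\R^n\text{ with }\langle q,w\rangle=1.\label{eq:key}
\end{align}

We start from the second-order condition of \cite{BGJ}:
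\begin{equation}\label{eq:second}
|\langle q,v\rangle|<\alpha\|v\|\quad\Longrightarrow\quad\langle Av,v\rangle\ge0.
\end{equation}
Indeed, otherwise $f-\langle u,\cdot\rangle$, with $u:=\langle q,v\rangle v/\|v\|^2$, has a strict local maximum at $x$ along the line $x+\R v$, and so is not quasiconvex.

By \eqref{eq:second}, every $v$ with $\langle q,v\rangle=1$ and $\langle Av,v\rangle<0$ satisfies $\|v\|\le1/\alpha$. Thus $\kappa(x)$ is finite. Inequality \eqref{eq:psd} follows from \eqref{eq:second} if $\langle q,v\rangle=0$, and from the definition of $\kappa$ otherwise.

To prove \eqref{eq:key}, we may assume that $\kappa(x)>0$. By compactness the supremum is attained at some $\bar v$ with $\|\bar v\|\le1/\alpha$. This vector minimizes $\langle Av,v\rangle$ on the hyperplane $\langle q,v\rangle=1$, so $A\bar v$ is a multiple of $q$. Taking the inner product with $\bar v$ shows that $A\bar v=-\kappa(x)q$. If $\langle q,w\rangle=1$, the symmetry of $A$ gives
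$$\kappa(x)=-\langle A\bar v,w\rangle=-\langle\bar v,Aw\rangle\le\alpha^{-1}\|Aw\|.$$

\medskip
Now define the worst curvature at the level $t\in\R$ by
$$c(t):=\sup\Big(\{0\}\cup\{\kappa(x)\;:\;x\in\Omega_2,\ f(x)=t\}\Big)\in[0,+\infty].$$
This is a definable function.

\medskip
\textbf{Claim 3.} \emph{There is a constant $N$, common to all members of a definable family, such that}
\begin{equation}\label{eq:int}
\int_{-\infty}^bc(t)\,dt\le\frac{NL_b}{\alpha}\quad\forall b\in\R,
\end{equation}
\emph{where $L_b$ is a Lipschitz constant of $f$ on $\{f\le b\}$.}
\medskip

For $M>0$ and $t$ with $c(t)>0$, use (D2) to choose $x_M(t)\in\Omega_2$ with
$$f(x_M(t))=t\quad\text{and}\quad\kappa(x_M(t))\ge\tfrac12\min\{c(t),M\}.$$
The choice is definable jointly in $t$, $M$ and the parameter of the family. Put $q_M(t):=\nabla f(x_M(t))$. By (D3), the set $\{c>0\}$ consists of finitely many points and at most $N_0$ open intervals on which $x_M$ and $q_M$ are $C^1$ with monotone coordinates. The number $N_0$ depends neither on $M$ nor on the parameter. On these intervals,
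$$\langle q_M(t),x_M'(t)\rangle=1\quad\text{and}\quad q_M'(t)=\nabla^2f(x_M(t))\,x_M'(t).$$
Applying \eqref{eq:key} with $w=x_M'(t)$, we obtain
$$\min\{c(t),M\}\le\frac2\alpha\|q_M'(t)\|\le\frac2\alpha\sum_{j=1}^n|q_{M,j}'(t)|.$$
For $t<b$ we have $|q_{M,j}(t)|\le L_b$. So on each interval, the part of the variation of $q_{M,j}$ that lies below $b$ is at most $2L_b$. Therefore
$$\int_{-\infty}^b\min\{c(t),M\}\,dt\le\frac{4nN_0L_b}{\alpha}.$$
Letting $M\to\infty$ proves the claim with $N:=4nN_0$.

\medskip
By Claim 3, the definable set $\{c=+\infty\}$ has measure zero, so it is finite. By (D3), $c$ is finite and continuous outside a finite set.

\medskip
\textbf{Claim 4.} \emph{Let $\varphi\colon\R\to\R$ be $C^1$ with $\varphi'>0$. Suppose that outside a finite set $T$ it is $C^2$ and satisfies $\varphi''\ge c\,\varphi'$. Then $\varphi\circ f$ is convex on $X$.}
\medskip

Fix $e\ne0$. By Fubini's theorem, almost every line parallel to $e$ meets $\Omega\setminus\Omega_2$ in a null set, which is finite by (D1). Consider the part $s\mapsto x+se$ of such a line that lies in $\Omega$, and put $\rho(s):=f(x+se)$. By (D1), finitely many points divide the domain of $\rho$ into open intervals on which $x+se\in\Omega_2$ and $\rho$ either is constant or avoids $T$. On an interval of the second kind, \eqref{eq:psd} and $c(\rho(s))\ge\kappa(x+se)$ give
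$$(\varphi\circ\rho)''=\varphi'(\rho)\langle Ae,e\rangle+\varphi''(\rho)\langle q,e\rangle^2\ge0.$$
Thus $\varphi\circ\rho$ is convex on each interval. At a dividing point $s$, its right derivative minus its left derivative equals
$$\varphi'(\rho(s))\big(f'(x+se;e)+f'(x+se;-e)\big),$$
which is nonnegative by Claim 1. Hence $\varphi\circ\rho$ is convex. By continuity, $\varphi\circ f$ is convex along every segment of $\Omega$, and therefore on $X\subset\operatorname{cl}\Omega$.

\medskip
We can now finish the proof. By Claim 3, the function
$$\varphi(t):=\int_0^t\exp\Big(\int_{-\infty}^sc(\tau)\,d\tau\Big)ds$$
is well defined, convex and $C^1$, with $\varphi'\ge1$. It satisfies $\varphi''=c\,\varphi'$ outside a finite set. Claim 4 gives the first assertion, and \eqref{eq:int} with $L_b=L$ gives $(a)$.

$(b)$: Here $c$ is semi-algebraic and integrable on $\R$. Let $T$ be a nonempty finite set outside which $c$ is finite and continuous. On each side of a point of $T$, and near $\pm\infty$, the function $c$ either vanishes or is asymptotic to a multiple of a rational power, by its Puiseux expansion. Integrability therefore gives $C>0$ and a rational $\gamma\in(0,1)$ such that
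$$c(t)\le\sigma(t):=C\sum_{\tau\in T}\min\{|t-\tau|^{\gamma-1},|t-\tau|^{-\gamma-1}\}\quad\forall t\notin T.$$
Integrating $\sigma$ twice produces no logarithms. So there is a semi-algebraic $C^1$ function $S$ with $S''=\sigma$ outside $T$, and $S'$ is bounded and increasing. Divide $\R$ into finitely many intervals $J$ on each of which $S'$ increases by at most $1/2$. On $J$, set
$$\varphi'(t):=b_J\Big(1+2\big(S'(t)-\inf\nolimits_JS'\big)\Big).$$
Take $b_J=1$ on the leftmost interval, and choose the other constants so that $\varphi'$ is continuous. Any primitive $\varphi$ is convex and semi-algebraic, and $\varphi'\ge1$ is bounded. On $J$ we have $\varphi'\le2b_J$, so $\varphi''=2b_J\sigma\ge c\,\varphi'$ outside a finite set. Claim 4 completes the proof.
\end{proof}

\begin{remark}
The use of a definable curve through the worst points of the level sets follows Kurdyka's proof of the \L ojasiewicz inequality \cite{Kur}. The function $c$ is of the kind that appears in Fenchel's conditions \cite{Fen,Kan}. Claim 1 is related to the automatic convexity of homogeneous, directionally convex functions found by Kirchheim and Kristensen \cite{KK}. The new step is \eqref{eq:key}, which makes $c$ integrable.
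\end{remark}

The next example shows that $c$ can be unbounded. Then no exponential function can serve as $\varphi$.

\begin{example}
On $\R^2$, let $f(x,y):=y+g(x,y)$, where $g(x,y):=x^2(x^2+y^2)^{-1/4}$ and $g(0,0):=0$. This function is semi-algebraic and $C^1$, with $\nabla g(0,0)=0$. With $r:=\sqrt{x^2+y^2}$ and $w:=x^2/r^2\in[0,1]$, one has
$$g_{xx}=r^{-1/2}\big(2-\tfrac52w+\tfrac54w^2\big)\ge\tfrac34r^{-1/2}.$$
By homogeneity and compactness, there is $\beta>0$ such that $f$ is convex along all directions $(\xi,\tau)$ with $|\tau|\le\beta|\xi|$. On a small disc about the origin, every chord along which $f$ has sufficiently small slope has such a direction. By Lemma \ref{lem:chord}$(b)$, $f$ is robustly quasiconvex on this disc, and Theorem \ref{thm:main} applies. However, $f_y(x,0)=1$ and $f_{yy}(x,0)=-\frac12|x|^{-1/2}\to-\infty$ as $x\to0$. So no $C^2$ function $\varphi$ with $\varphi'>0$ makes $\varphi\circ f$ convex near the origin.
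\end{example}

\section{The sharpness of the assumptions}\label{s4}

The function $x_1/x_2$ on $[1,2]^2$ is Lipschitz, semi-algebraic and quasiconvex, but not convexifiable \cite{Reny}. So robustness cannot be omitted from Theorem \ref{thm:main}. We now examine the other two assumptions.

\begin{remark}\label{rem:C11}
Definability is not needed if $f$ has an $M$-Lipschitz gradient on an open convex set, with $M>0$. Indeed, let $\rho$ be the restriction of $f$ to a line with unit speed. Almost everywhere, $\rho''\ge0$ where $|\rho'|<\alpha$, as in \eqref{eq:second}, and $\rho''\ge-M\ge-M\rho'^2/\alpha^2$ elsewhere. Hence $\exp(Mf/\alpha^2)$ is convex. This is the classical exponential convexification; see \cite{ADSZ}.
\end{remark}

No weaker modulus of continuity of the gradient is sufficient.

\begin{theorem}\label{thm:counter}
Let $n\ge2$, and let $\omega\colon(0,\infty)\to(0,\infty)$ be nondecreasing with $\omega(t)/t\to\infty$ as $t\downarrow0$. There is a Lipschitz $C^1$ function $f\colon\R^n\to\R$ such that:
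\begin{enumerate}[$(a)$]
\item $\|\nabla f(z)-\nabla f(z')\|\le\omega(\|z-z'\|)$ for all $z\ne z'$.
\item $f$ is $\frac14$-robustly quasiconvex on $\R^n$.
\item $f$ is not convexifiable on any nonempty open convex set.
\end{enumerate}
\end{theorem}

For $\omega(t)=t\log(e+1/t)$, the gradient is H\"older of every order below one.

\begin{proof}
Write the points of $\R^n$ as $(x,y)\in\R^{n-1}\times\R$. Let $\chi\colon\R^{n-1}\to[0,1]$ be smooth and supported in the unit ball, with $\chi(0)=1$. Put
$$\Gamma(x,y):=\sqrt{1+\|x\|^2}+\eta\,\chi(x)\sin y.$$
The first term is convex, and its Hessian in $x$ is uniformly positive definite on the unit ball. So we can fix $\eta>0$ so small that $\Gamma$ is strictly convex along every nonzero direction $(\xi,\tau)$ with $|\tau|\le\|\xi\|$. Let $B$ be a common bound for $\|\nabla\Gamma\|$ and $\|\nabla^2\Gamma\|$.

Let $(x_k)_{k\ge1}$ be a dense sequence of distinct points of $\R^{n-1}$, and let $M_k:=k!$. Choose $\ell_k>0$ so small that
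$$BM_k\ell_k\le2^{-k-2},\qquad\ell_k<\|x_k-x_j\|\ \ \forall j<k,\qquad2BM_kt\le2^{-k}\omega(t)\ \ \forall t\in(0,\ell_k].$$
Define
$$g_k(x,y):=M_k\ell_k^2\Big[\Gamma\Big(\frac{x-x_k}{\ell_k},\frac y{\ell_k}\Big)-\Gamma\Big(\frac{-x_k}{\ell_k},0\Big)\Big],\qquad f(x,y):=y+\sum_{k\ge1}g_k(x,y).$$
We have $g_k(0,0)=0$, $\|\nabla g_k\|\le2^{-k-2}$ and $\|\nabla^2g_k\|\le BM_k$. Hence $g:=\sum_kg_k$ is $C^1$ with $\|\nabla g\|\le1/4$.

$(a)$: It suffices to add the inequalities
$$\|\nabla g_k(z)-\nabla g_k(z')\|\le2BM_k\min\{\|z-z'\|,\ell_k\}\le2^{-k}\omega(\|z-z'\|).$$

$(b)$: Let $z'-z=(\xi,\tau)$ and $|f(z')-f(z)|\le\frac14\|z'-z\|$. Then $|\tau|\le\frac12\|z'-z\|$, so $|\tau|\le\|\xi\|$. Every $g_k$, and hence $f$, is convex on $[z,z']$. Lemma \ref{lem:chord}$(b)$ applies.

$(c)$: Put $\rho_k(y):=f(x_k,y)$. The terms $g_j$ with $j>k$ are constant on the line $x=x_k$, by the choice of $\ell_j$. Thus $\rho_k$ is smooth, $\frac34\le\rho_k'\le\frac54$, and
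$$\big|\rho_k''(y)+\eta M_k\sin(y/\ell_k)\big|\le\eta\sum_{j<k}M_j=o(M_k).$$
For a nondegenerate compact interval $J$, let $V_k(J)$ be the negative variation of $\log\rho_k'$ on $J$. Since $\int_J\max\{\sin(y/\ell_k),0\}\,dy\to|J|/\pi$, we obtain
\begin{equation}\label{eq:var}
V_k(J)=\int_J\frac{\max\{-\rho_k''(y),0\}}{\rho_k'(y)}\,dy\longrightarrow\infty\quad\text{as }k\to\infty.
\end{equation}

Suppose that $\varphi\circ f$ is convex on a nonempty open convex set $U$, with $\varphi$ strictly increasing. Choose a point $(x_j,y_0)\in U$, and put $t_0:=f(x_j,y_0)$. Near $y_0$, the function $\varphi\circ\rho_j$ is convex and strictly increasing, and $\rho_j$ is a smooth diffeomorphism. So $\varphi$ has a finite positive right derivative $\varphi'_+$ near $t_0$, and
$$\log\varphi'_+(\rho_j(y))+\log\rho_j'(y)$$
is nondecreasing in $y$. It follows that $\log\varphi'_+$ has finite total variation $V$ on a compact interval $J'$ with $t_0\in\operatorname{int}J'$.

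Take a subsequence $x_k\to x_j$ and a small compact interval $J$ about $y_0$. For large $k$ in this subsequence, $\{x_k\}\times J\subset U$ and $\rho_k(J)\subset J'$. Convexity of $\varphi\circ\rho_k$ shows that $\log\varphi'_+(\rho_k)+\log\rho_k'$ is nondecreasing on $J$. Hence $V_k(J)\le V$, contrary to \eqref{eq:var}.
\end{proof}

Lipschitz continuity cannot be replaced by continuity, even for semi-algebraic functions.

\begin{example}
On $\R^2$, let $f(x,y):=x+\sqrt[3]{x^2-y}$. Then $f(x,y)\le t$ if and only if
$$y\ge G(x,t):=x^2+(x-t)^3,$$
with equality exactly when $f(x,y)=t$. On $Q:=[-\frac1{24},\frac1{24}]^2$, the partial derivatives of $G$ are bounded by $1$ in absolute value. Its second derivative in a direction $(\xi,\tau)$ with $|\tau|\le|\xi|$ is
$$2\xi^2+6(x-t)(\xi-\tau)^2\ge2\xi^2-\tfrac12(\xi-\tau)^2\ge0.$$
Let $X$ be a closed disc about the origin on which $(x,f(x,y))\in Q$. Consider two points of $X$, and let $\xi$, $\zeta$, $\tau$ be the increments of $x$, $y$, $f$ between them. Then $|\zeta|\le|\xi|+|\tau|$. If $|\tau|\le\frac13\|(\xi,\zeta)\|$, it follows that $|\tau|\le|\xi|$. So $G$ is convex on the corresponding segment of $Q$, and this gives \eqref{eq:chord}. By Lemma \ref{lem:chord}$(b)$, $f$ is $\frac13$-robustly quasiconvex on $X$.

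If $\varphi\circ f$ were convex on $X$, it would be Lipschitz near the origin. Since $f(t,t^2-s^3)=t+s$, we would get $|\varphi(t+s)-\varphi(t)|\le C|s|^3$ for all small $s$ and $t$. Then $\varphi$ would be constant near $0$. Hence $f$ is not convexifiable on $X$.
\end{example}

\section{The scalarization and the solution stability under linear perturbation}\label{s5}

For $u=(u_1,\ldots,u_m)\in\R^{m\times n}$, put $\|u\|:=\max_i\|u_i\|$ and $f_i^u:=f_i-\langle u_i,\cdot\rangle$. We consider
\begin{equation}\label{VPu}
\mathrm{Min}_{\R^m_+}\,\{f^u(x)\;:\;x\in X\}.\tag{VP$_u$}
\end{equation}
A feasible point $\bar x$ is a \emph{weak Pareto solution} if no feasible $x$ satisfies $f^u(x)<f^u(\bar x)$. It is a \emph{Pareto solution} if no feasible $x$ satisfies $f^u(x)\le f^u(\bar x)$ and $f^u(x)\ne f^u(\bar x)$. A Pareto solution is \emph{proper} \cite{Geo} if there is $C$ such that, at every feasible point, each gain in one objective is at most $C$ times the loss in some other objective. The weak Pareto solution set of \eqref{VPu} is denoted by $\Sol^w(u)$.

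For convex objectives on a convex set, the weak Pareto solutions are exactly the minimizers of the weighted sums with weights $\lambda\in\Lambda$. The proper ones are exactly the minimizers with positive weights; see \cite{Geo,Ehr}.

\begin{theorem}\label{thm:vector}
Let $X$ be a definable convex set of dimension at least two. Let $f\colon X\to\R^m$ be definable, Lipschitz and $\R^m_+$-$\alpha$-robustly quasiconvex. There is $K\ge1$ such that, for every $u$ with $\|u\|\le\alpha/2$, one can find convex $C^1$ functions $\varphi^u_1,\ldots,\varphi^u_m$ with $1\le(\varphi^u_i)'\le K$ for which
$$g^u:=(\varphi^u_1\circ f^u_1,\ldots,\varphi^u_m\circ f^u_m)$$
has convex components. For every nonempty convex set $Y\subset X$, definable or not, the following statements hold:
\begin{enumerate}[$(a)$]
\item The mappings $f^u$ and $g^u$ have the same weak Pareto, Pareto and proper Pareto solutions on $Y$.
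\item A point is a weak (resp., proper) Pareto solution of $f^u$ on $Y$ if and only if it solves the convex program $\min_Y\langle\lambda,g^u\rangle$ for some $\lambda\in\Lambda$ (resp., some $\lambda\in\Lambda$ with positive entries).
\end{enumerate}
\end{theorem}

\begin{proof}
The functions $f_i^u$ with $\|u\|\le\alpha/2$ form a definable family. They are $\frac\alpha2$-robustly quasiconvex and have a common Lipschitz constant. Theorem \ref{thm:main}$(a)$ gives $K$ and the functions $\varphi_i^u$. The change of units preserves the order of the values of each objective, and it changes ratios of gains to losses by a factor of at most $K$. This proves $(a)$. Statement $(b)$ follows from $(a)$ and the convex case.
\end{proof}

\begin{remark}
By Theorem \ref{thm:main}$(b)$, Lipschitz semi-algebraic robustly quasiconvex problems on convex sets of dimension at least two have exactly the same solution sets as Lipschitz semi-algebraic convex problems. Moreover, in Theorem \ref{thm:vector},
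$$\|f^u(x)-f^u(x')\|\le\|g^u(x)-g^u(x')\|\le K\|f^u(x)-f^u(x')\|.$$
So metric properties also pass between the two problems, with constants changed by a factor of at most $K$. An example is the weak sharp minima at infinity property of \cite{NKT}.
\end{remark}

Without definability, even the scalarization property in $(b)$ is lost.

\begin{proposition}
Let $f_1\colon\R^2\to\R$ be the function constructed in Theorem \ref{thm:counter}, and let $f_2(x,y):=-y$. There are no $C^1$ functions $\varphi_1,\varphi_2$ with positive derivatives such that, on every segment $Y\subset\R^2$, each Pareto solution of $(f_1,f_2)$ minimizes $\lambda_1\varphi_1\circ f_1+\lambda_2\varphi_2\circ f_2$ for some $\lambda\in\Lambda$.
\end{proposition}

\begin{proof}
Suppose that such functions exist. Put $a(t):=\log\varphi_1'(t)$ and $b(y):=\log\varphi_2'(-y)$. Consider a segment $s\mapsto(x(s),y(s))$ with direction $(\xi,\tau)$, $\tau>0$, along which $\rho(s):=f_1(x(s),y(s))$ has positive derivative. All its points are Pareto solutions on it. Hence $\varphi_1(\rho)$, as a function of $-\varphi_2(-y)$, has a supporting line at each interior point and is convex. Taking the logarithm of its derivative, we find that
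\begin{equation}\label{eq:mono}
a(\rho(s))+\log\rho'(s)-b(y(s))\quad\text{is nondecreasing in }s.
\end{equation}
The function $f_1(\cdot,0)$ is strictly convex, so $\partial_xf_1(x_j,0)\ne0$ for some $j$. Letting $\tau\downarrow0$, we see that \eqref{eq:mono} also holds on a short horizontal segment centered at $(x_j,0)$, oriented so that $\rho'>0$. There $b$ is constant and $\rho'$ is monotone. Thus $a$ has finite variation near $f_1(x_j,0)$.

Next, \eqref{eq:mono} on the line $x=x_j$ shows that $b$ has finite variation near $0$. Finally, apply \eqref{eq:mono} on the lines $x=x_k$, along a subsequence $x_k\to x_j$. For a small interval $J$ about $0$, it bounds $V_k(J)$ by the sum of these two variations. This contradicts \eqref{eq:var}.
\end{proof}

We turn to the solutions that weighted sums in the \emph{original} units miss. For $\bar x\in\Sol^w(0)$ and $r>0$, define the \emph{weighted-sum gap}
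$$\delta(r):=\min_{\lambda\in\Lambda}\ \sup\big\{\langle\lambda,f(\bar x)-f(y)\rangle\;:\;y\in X,\ \|f(y)-f(\bar x)\|_\infty\le r\big\}\in[0,r].$$
It vanishes exactly when $\bar x$ minimizes a weighted sum among the points whose values lie within $r$ of $f(\bar x)$. Neither definability nor Lipschitz continuity is assumed in the rest of this section. We write $X(z):=\{x\in X:f(x)\le z\}$.

\begin{lemma}\label{lem:diam}
Let $X$ be convex, $f$ be $\R^m_+$-$\alpha$-robustly quasiconvex, and $\bar x\in\Sol^w(0)$. If $0\le\varepsilon<\delta(r)$, then $X(f(\bar x)+\varepsilon\mathbf1)$ contains no segment of length $8(m+1)r/\alpha$.
\end{lemma}

\begin{proof}
Put $z:=f(\bar x)$ and $\varrho:=2r/\alpha$. By the minimax theorem and Carath\'eodory's theorem, there are points $y_1,\ldots,y_k\in X$, $k\le m+1$, and weights $\theta_j\ge0$ with sum $1$ such that
$$\|f(y_j)-z\|_\infty\le r\quad\text{and}\quad\sum_{j=1}^k\theta_jf(y_j)<z-\varepsilon\mathbf1.$$
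For $j=0,\ldots,k$, let
$$S_j:=1+\sum_{i\le j}\theta_i\in[1,2],\qquad z_j:=\frac1{S_j}\Big(z+\varepsilon\mathbf1+\sum_{i\le j}\theta_if(y_i)\Big).$$
Then $\|z_j-z\|_\infty\le r$ for all $j$, and $z_k<z$. Since $\bar x$ is a weak Pareto solution, $X(z_k)=\emptyset$.

Suppose that $X(z_0)$ contains a segment of length $4(m+1)\varrho$. We show by induction that $X(z_j)$ contains a possibly degenerate segment of length $d_j$ with $S_jd_j\ge4(k-j)\varrho$. For $j=k$ this is a contradiction.

Let such a segment be given for $j-1<k$. Then $d_{j-1}\ge2\varrho$. If one of its endpoints is at distance less than $\varrho$ from $y_j$, remove a piece of length $2\varrho$ at that end. In either case we obtain two points of $X(z_{j-1})$, at least $d_{j-1}-2\varrho$ apart, both at distance at least $\varrho$ from $y_j$. Since $\|z_{j-1}-f(y_j)\|_\infty\le2r=\alpha\varrho$, Lemma \ref{lem:chord}$(a)$ applies to every component. It shows that the map
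$$x\mapsto\frac{S_{j-1}x+\theta_jy_j}{S_j}$$
sends both points into the convex set $X(z_j)$. Hence we can take $d_j$ with
$$S_jd_j\ge S_{j-1}(d_{j-1}-2\varrho)\ge4(k-j)\varrho.\qedhere$$
\end{proof}

\begin{theorem}\label{thm:stab}
Let $X$ be closed and convex, let $f\colon X\to\R^m$ be continuous and $\R^m_+$-$\alpha$-robustly quasiconvex, and let $\bar x\in\Sol^w(0)$. For $r>0$, put $R:=8(m+1)r/\alpha$. If $\|u\|<\delta(r)/R$, then \eqref{VPu} has a Pareto solution at distance less than $R$ from $\bar x$. Consequently:
\begin{enumerate}[$(a)$]
\item If $\bar x$ minimizes no weighted sum $\langle\lambda,f\rangle$, $\lambda\in\Lambda$, on $X$, then $\Sol^w(u)\ne\emptyset$ for all small $u$.
\item If $\delta(r)>0$ for all $r>0$, then $\dist(\bar x,\Sol^w(u))\to0$ as $u\to0$. If such points $\bar x$ are dense in $\Sol^w(0)$, then $\Sol^w(\cdot)$ is lower semicontinuous at $0$.
\item If $\delta(r)\ge\beta r^s$ for all small $r$, where $\beta>0$ and $s>1$, then
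$$\dist(\bar x,\Sol^w(u))=O\big(\|u\|^{1/(s-1)}\big)\quad\text{as }u\to0.$$
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\delta(r)\le r$, we have $\|u\|<\alpha$. So $D:=\{x\in X:f^u(x)\le f^u(\bar x)\}$ is a closed convex set containing $\bar x$. Suppose that $D$ contains a point $x$ with $\|x-\bar x\|=R$. Then $[\bar x,x]\subset X(f(\bar x)+\|u\|R\,\mathbf1)$, contrary to Lemma \ref{lem:diam}. Thus $D$ is compact and lies in the open ball of radius $R$ about $\bar x$. A minimizer of $\sum_if_i^u$ on $D$ is the required Pareto solution.

$(a)$: For each $\lambda\in\Lambda$ there is $y\in X$ with $\langle\lambda,f(\bar x)-f(y)\rangle>0$. By compactness of $\Lambda$, finitely many points $y$ suffice. Hence $\delta(r)>0$ for large $r$.

$(b)$: The radius $R$ can be made arbitrarily small. The second assertion follows from the first and the definition of lower semicontinuity.

$(c)$: For small $u\ne0$, choose $r$ with $r^{s-1}=16(m+1)\|u\|/(\alpha\beta)$. Then $\delta(r)/R\ge2\|u\|$.
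\end{proof}

\begin{example}
Consider the test problem of Fonseca and Fleming \cite{FF},
$$f_1(x):=1-e^{-\|x-a\|^2},\qquad f_2(x):=1-e^{-\|x+a\|^2},\qquad\|a\|=1,$$
on a compact convex set containing $\pm a$. We have $\|x-a\|^2=\psi(f_1(x))$ with $\psi(t):=-\log(1-t)$. Choose $\alpha>0$ with $\psi''\le2/\alpha^2$ on the ranges of $f_1$ and $f_2$. For $t=f_1(x)$ and $t'=f_1(x')$,
$$\psi\big(f_1((1-\theta)x+\theta x')\big)\le\psi((1-\theta)t+\theta t')+\theta(1-\theta)\Big(\frac{(t-t')^2}{\alpha^2}-\|x-x'\|^2\Big).$$
By Lemma \ref{lem:chord}$(b)$, $f_1$ is $\alpha$-robustly quasiconvex, and likewise $f_2$. The origin is a Pareto solution, and
$$\tfrac12\big(f(sa)+f(-sa)\big)=f(0)-\big(e^{-1}s^2+O(s^4)\big)\mathbf1.$$
Hence $\delta(r)\ge\beta r^2$ for some $\beta>0$ and all small $r$. Theorem \ref{thm:stab}$(c)$ gives $\dist(0,\Sol^w(u))=O(\|u\|)$.
\end{example}

Quasiconvexity alone is not enough for Theorem \ref{thm:stab}.

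\begin{example}
Let $X=[0,1]^2$ and $f(x)=(x_1,1-x_1^2)$. Both objectives are quasiconvex, and $\Sol^w(0)=X$. At $\bar x=(\frac12,1)$ one has $\delta(r)>0$ for all $r>0$. However, for $u_1=u_2=(0,-\varepsilon)$ with $\varepsilon>0$, every point of $\Sol^w(u)$ has $x_2=0$.
\end{example}

\section{Conclusions}

We have studied whether robust quasiconvexity is convexity in other units. For definable Lipschitz functions on convex sets of dimension at least two, it is. The corresponding vector problems, with all their small linear perturbations, are convex problems up to a uniformly bi-Lipschitz rescaling of each objective. The conclusion fails if robustness, Lipschitz continuity or definability is omitted, and without definability no modulus of continuity of the gradient weaker than Lipschitz restores it. For continuous robustly quasiconvex problems on closed convex sets, we have also shown that a positive weighted-sum gap at a solution guarantees existence under small perturbations and bounds the displacement of that solution.

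\end{document}
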